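\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\J}{\mathcal{J}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}

\begin{document}
\title{Mutual information, matroids and the speed of polarization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ar\i kan's transform drives a multiple access channel (MAC) with uniform inputs towards linear deterministic MACs. This paper determines the order of the worst-case exponent of this convergence. For $m$ users with inputs in $\Z_q$ and a classical or quantum output, all but a fraction $O(\sqrt{m\log q/\delta}\;n^{-c/\log^2q})$ of the $n$ synthesized MACs are within $\delta$ bits of a linear deterministic one, where $c>0$ is absolute. In particular, for a fixed prime $q$, the matroids of the limit emerge at a block length polynomial in the number of users. The order $\log^2q$ is optimal as $q\to\infty$, already for one user. If each channel use is multiplied by a random unit of $\Z_q$ known to the receiver, the exponent becomes an absolute constant. Hence the worst-case scaling exponent of polar codes, for the uniform sum rate and the union bound on the error probability, is $\Theta(\log^2q)$ without multipliers and $O(1)$ with them. The absolute constants obtained are extremely poor. The first two sections set up the information measures and the polarization process, the third proves the convergence results, and the fourth treats codes and field alphabets.
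\end{abstract}

\section{Information Measures}

Throughout, $G$ is a nontrivial finite abelian group, $q\ge2$ is an integer with $qG=0$, and $L=\log q$. Logarithms are in base 2. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\begin{definition}
A source $A=(X|Y)$ is a $G$-valued random variable $X$ together with side information $Y$, which is a finite random variable or a finite dimensional quantum system. We write $H(A)=H(X|Y)$. A channel $W$ on $G$ is identified with the source formed by a uniform input and its output, and $I(W)=\log|G|-H(W)$. A $q$-ary MAC with $m$ users is a channel on $\Z_q^m$. Its uniform mutual information function (UMIF) is
$$I[S](W)=I(X[S];Y,X[S^c]),\qquad S\subseteq\{1,\dots,m\}.$$
\end{definition}

When we compute with independent sources, \emph{all entropies are conditioned on the side information of all of them}, and this is omitted from the notation. Sections 1, 2, 3.1 and 3.2 use four rules: the chain rule holds, a classical variable has nonnegative conditional entropy, conditioning does not increase entropy, and independent systems may be dropped from the conditioning. These rules are valid for quantum side information, the third being strong subadditivity.

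\begin{definition}
Let $K\le G$ be a subgroup and $\pi:G\to G/K$ the projection. We define
$$\Delta(A;K)=H(\pi X|Y)+\big(\log|K|-H(X|\pi X,Y)\big),\qquad \Delta(A)=\min_K\Delta(A;K).$$
\end{definition}

Both terms are nonnegative, and for a channel the second is $I(X;Y|\pi X)$. Thus $\Delta(W)$ measures in bits how far $W$ is from a linear deterministic channel: it adds what the output misses about $\pi X$ to what it reveals beyond $\pi X$. We have $\Delta(A)\le\log|G|$ and
\begin{equation}\label{forms}
\Delta(A;K)=2H(\pi X)+\log|K|-H(A)=\log|K|+H(A)-2H(X|\pi X).
\end{equation}
This one number controls all $2^m$ values of the UMIF.

\begin{lemma}\label{umif}
Let $F$ be a finite field, $W$ a channel on $F^m$, and $K$ the kernel of a matrix $M$ over $F$. Let $r$ be the rank function of the column matroid of $M$. Then $\big|I[S](W)-r(S)\log|F|\big|\le\Delta(W;K)$ for every $S$.
\end{lemma}
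\begin{proof}
Expanding $I(X[S];Y,MX,X[S^c])$ in two ways gives
$$I[S](W)+H(MX|Y,X[S^c])=r(S)\log|F|+I(X;Y|MX,X[S^c]).$$
The last term on each side lies in $[0,\Delta(W;K)]$.
\end{proof}

The next inequalities belong to the entropic sumset calculus of Kaimanovich--Vershik, Ruzsa, Madiman and Tao; see \cite{ggmt,ggmt2}. The proofs are recalled to show that they need only the four rules.

\begin{lemma}\label{sums}
Let $Z,Z',Z_1,Z_2,\dots$ come from mutually independent sources. Let $P,P_1,P_2,\dots$ be independent of these sources, but possibly dependent on each other. Then
\begin{itemize}
\item[(a)] $H(Z+P)\ge H(P)$, and $H(Z+Z'+P)-H(Z+Z')\le H(Z+P)-H(Z)$;
\item[(b)] $H(\sum_i(Z_i+P_i))-H(\sum_iZ_i)\le\sum_i\big(H(Z_i+P_i)-H(Z_i)\big)$;
\item[(c)] $H(P_1-P_2)+H(Z)\le H(P_1-Z)+H(P_2-Z)$.
\end{itemize}
\end{lemma}
\begin{proof}
The first part of (a) follows by conditioning on $Z$. The second is $I(P;Z+Z'+P)\le I(P;Z+P)$. The left side of (b) is $I((P_i)_i;\sum_i(Z_i+P_i))$, which is at most $I((P_i)_i;(Z_i+P_i)_i)=H((Z_i+P_i)_i)-\sum_iH(Z_i)$. For (c), use $H(P_1-Z,P_2-Z)\ge H(P_1-P_2)+H(P_1-Z|P_1,P_2)$.
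\end{proof}

\section{Polarization}

\begin{definition}
Given independent copies $(X_1|Y_1)$ and $(X_2|Y_2)$ of $A$, let
$$A^-=(X_1-X_2\,|\,Y_1,Y_2),\qquad A^+=(X_2\,|\,X_1-X_2,Y_1,Y_2),$$
$$d(A)=H(A^-)-H(A)=H(A)-H(A^+)\ge0.$$
For a word $s\in\{-,+\}^t$, the source $A^s$ is obtained by applying the letters from left to right, and $w(s)$ is the number of minus signs less the number of plus signs. The polarization process is $A_t=A^{s_1\cdots s_t}$, where $s_1,s_2,\dots$ are independent fair signs. The block length is $n=2^t$.
\end{definition}

This is Ar\i kan's transform \cite{arikan}, and it maps channels to channels. Unfolding the recursion gives an integer matrix of determinant $\pm1$, the polar matrix. It maps $n$ independent copies of $X$ to variables $U_s$, $s\in\{-,+\}^t$, such that $A^s$ is $(U_s|U_{<s},Y_1,\dots,Y_n)$ for the lexicographic order. The process $H(A_t)$ is a martingale with increments $\pm d(A_t)$.

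\begin{lemma}\label{basic}
For every source $A$, subgroup $K$ and integer $\lambda\ge1$,
\begin{itemize}
\item[(a)] $d(A^-)+d(A^+)\le2d(A)$;
\item[(b)] $\Delta(A^-;K)+\Delta(A^+;K)\le2\Delta(A;K)$;
\item[(c)] $d(A)\le\Delta(A;K)$ and $\big|H(A)-\log|K|\big|\le\Delta(A;K)$;
\item[(d)] $\Delta(A;K)\le\Delta(A^\pm;K)+d(A)$ for either sign;
\item[(e)] $H(X_1-\lambda X_2)-H(A)\le(1+5\log\lambda)\,d(A)$.
\end{itemize}
In particular $d(A_t)$, $\Delta(A_t;K)$, $\Delta(A_t)$ and their square roots are supermartingales.
\end{lemma}
Part (a) is a case of the fibring inequality of \cite{ggmt}, and (e) is the Bukh-type estimate of \cite[Lemma A.3]{ggmt2}.
\begin{proof}
(a) Let $S=X_1-X_2-X_3+X_4$. Exchanging the second and third copies gives
$$H(A^{-+})=H(X_3-X_4|S)=H(X_2-X_4|S).$$
This is at least $H(X_2-X_4|X_1-X_2,X_3-X_4)=H(A^{+-})$. Now use
$$d(A^-)+d(A^+)=2d(A)-H(A^{-+})+H(A^{+-}).$$

(b) Use \eqref{forms} and $H(\pi(X_1-X_2))+H(\pi X_2|X_1-X_2)\le2H(\pi X)$.

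(c) We have $H(X_1-X_2)\le2H(\pi X)+\log|K|$. Also, $H(A)-\log|K|$ is the difference of the two terms defining $\Delta(A;K)$.

(d) For the minus sign, use the first form in \eqref{forms} and $H(\pi(X_1-X_2))\ge H(\pi X)$. For the plus sign, use the second form and $H(X_2|\pi X_2,X_1-X_2)\le H(X|\pi X)$.

(e) Call the left side $g(\lambda)$, so that $g(1)=d=d(A)$. Lemma \ref{sums}(a) gives $H(X_1-X_2-X_3)\le H(A)+2d$. Lemma \ref{sums}(c) with $P_1=X_1-X_2$, $P_2=\lambda X_2$ and $Z=X_3$ then gives $g(\lambda+1)\le g(\lambda)+2d$. The pair $(X_1-\lambda X_3,\,X_3-2X_2)$ determines $X_1-2\lambda X_2$, and has entropy $H(A)$ given $X_1,X_2$. Hence $g(2\lambda)\le g(\lambda)+g(2)\le g(\lambda)+3d$. Each binary digit of $\lambda$ after the first therefore costs at most $5d$.
\end{proof}

We use the following qualitative result.

\begin{thm}[Nasser--Renes {\cite[Theorem 2]{nr}}]\label{qual}
Let $W$ be a channel on $G$ and $\delta>0$. With probability tending to 1, there is a subgroup $K$ such that, for the channel $W_t$, both $I(X;Y)$ and $I(\pi X;Y)$ are within $\delta$ of $\log|G/K|$. Consequently $\E\sqrt{\Delta(W_t)}\to0$.
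\end{thm}

\begin{definition}
A source is invariant if, for every unit $u$ of $\Z_q$, the source $(uX|Y)$ is obtained from $(X|Y)$ by relabelling $Y$ (by a unitary, in the quantum case). For a channel $W$, the channel with random multipliers $\widetilde W$ draws a uniform unit $a$, sends $a$ times its input through $W$, and outputs $(a,Y)$.
\end{definition}

Randomizing the transform in this way goes back to \cite{sta}. As a source, $\widetilde W$ is $(a^{-1}X|a,Y)$, which is invariant. Multiplication by a unit preserves every subgroup, so $I(\widetilde W)=I(W)$ and $\Delta(\widetilde W)=\Delta(W)$. If $A$ is invariant, so are $A^-$ and $A^+$. Moreover, joint entropies of linear forms in independent copies of $A$ do not change when the copies are multiplied by arbitrary units.

\section{Convergence to Extremal Dependencies}

Abbe \cite{abbe} showed that a binary MAC with an integer valued UMIF defines a binary matroid and is equivalent to a linear deterministic MAC. He also considered MACs that are close to this situation. Abbe and Telatar \cite{at} showed that these extremal MACs are the limits of polarization, and Theorem \ref{qual} is the general form of that statement. These results do not say at which block length the limit becomes visible.

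For one user and a fixed prime alphabet, the convergence is polynomial in $n$ \cite{gx,hau,gv}. The analysis of Guruswami and Velingker \cite{gv} rests on an entropy inequality whose constant loses a power of $q$, and they ask for the true dependence on $q$. For binary channels with quantum output, Hirche and Reeb \cite{hr} obtain a subexponential block length, and a polynomial one under a conjecture. One can also code for a MAC by decoding the users one at a time, but this says nothing about the joint process that produces the matroids. We know of no earlier exponent for that process which is uniform in $m$.

\begin{thm}\label{upper}
For every channel $W$ on $G$, with classical or quantum output, and every $t\ge0$,
\begin{align}
\E\sqrt{\Delta(W_t)}&\le C\,n^{-c/\log^2q}\sqrt{\Delta(W)},\label{plain}\\
\E\sqrt{\Delta(\widetilde W_t)}&\le C\,n^{-c}\sqrt{\Delta(W)}.\label{mult}
\end{align}
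\end{thm}

\begin{thm}\label{lower}
For every sufficiently large $q$ there is a classical additive noise channel $W$ on $\Z_q$ such that, for every $t\ge0$,
$$\pp\big\{\Delta(W_t)\ge\tfrac1{10}\log q\big\}\ge c\,n^{-C/\log^2q}.$$
\end{thm}

Thus the number of users does not affect the order of the worst-case exponent. The alphabet does affect it, and multipliers remove that effect. Markov's inequality and Lemma \ref{umif} give the statement for matroids.

\begin{corol}
Let $q$ be prime, $W$ a $q$-ary MAC with $m$ users, and $\delta>0$. For all but a fraction $C\sqrt{m\log q/\delta}\;n^{-c/\log^2q}$ of the words $s\in\{-,+\}^t$, there is an $\F_q$-representable matroid, with rank function $r_s$, such that
$$\big|I[S](W^s)-r_s(S)\log q\big|\le\delta\quad\text{for all }S\subseteq\{1,\dots,m\}.$$
For $\widetilde W$ the same holds with $n^{-c}$ in place of $n^{-c/\log^2q}$.
\end{corol}

The proof of Theorem \ref{upper} borrows an idea from the proof of Marton's conjecture by Gowers, Green, Manners and Tao \cite{ggmt,ggmt2}: if no operation lowers $d$, then certain partial sums of an array of copies are nearly independent given the total sum. Their theorem was applied to the polarization of Reed--Muller codes in \cite{assv}. On the way we derive an inequality of Freiman--Ruzsa type, \eqref{pfr} below. Without side information it appears in \cite{ggmt2} with $q^3$ in place of $\log q$, and a later abelian estimate due to Correia is quoted in \cite{nil}. We use \eqref{pfr} as a tool and claim no priority for it.

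\subsection{Invariant sources}

To prove Theorem \ref{upper}, we first show that the step size of an invariant source cannot stay constant.

\begin{lemma}\label{key}
There are absolute constants $T_0$ and $\e_0>0$ such that every invariant source satisfies $\E\sqrt{d(A_{T_0})}\le(1-\e_0)\sqrt{d(A)}$.
\end{lemma}
\begin{proof}
Let $\ell=1200$, $k=2^\ell$, $N=2^k$ and $T_0=k+\ell$. If $d(A)=0$, Lemma \ref{basic}(a) gives the claim. Otherwise we measure entropy in units of $d(A)$, put $h=H(A)$, and suppose that $\E\sqrt{d(A_{T_0})}\ge1-\e$. Below, $o(1)$ tends to 0 with $\e$, uniformly in $G$, $q$ and $A$.

For $j\le T_0$, the supermartingale property gives $\E\, d(A_j)\le1$ and $\E\sqrt{d(A_j)}\ge1-\e$. Hence $\E(\sqrt{d(A_j)}-1)^2\le2\e$. Each word has probability at least $2^{-T_0}$, so $d(A^s)=1+o(1)$ and
\begin{equation}\label{walk}
H(A^s)=h+w(s)+o(1)\qquad\text{for all words of length at most }T_0.
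\end{equation}
Let $f(j)$ be the entropy of a sum of $j$ independent copies of $A$. It is nondecreasing in $j$. By invariance under $-1$ and \eqref{walk}, $f(2^i)=h+i+o(1)$ for $i\le k+2$.

Take $N$ independent copies $X_x$, indexed by $x\in\{0,1\}^k$, and let
$$S=\sum_xX_x,\qquad U_i=\sum_{x:\,x_i=1}X_x\quad(1\le i\le k).$$

\emph{1. The $U_i$ have large joint entropy.} Fix $i$ and pair the indices $x,x'$ that differ only in coordinate $i$. The sums $X_x+X_{x'}$ determine $S$ and every $U_j$ with $j\ne i$. By invariance, the entropy of $U_i$ given these sums is $H(A^{+-\cdots-})$, with $k-1$ minus signs. The chain rule and \eqref{walk} give
\begin{equation}\label{joint}
H(U_1,\dots,U_k|S)\ge k(h+k-2)-o(1).
\end{equation}

\emph{2. No linear form has large entropy.} Modulo an odd prime power, every residue is a sum of two units. Modulo a power of 2, every even residue is. By the Chinese remainder theorem, every element of $\Z_q$ is therefore a sum of two or three units. So any integer linear form $P$ in the $X_x$ can be written as $P_1+P_2+P_3$, where each coefficient of each $P_i$ is a unit or zero.

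Let $R_1,R_2,R_3$ each be a sum of $N$ fresh copies. Invariance gives $H(R_i+P_i)\le f(2N)$. By Lemma \ref{sums}(a,b),
\begin{equation}\label{cap}
H(P)\le f(3N)+3\big(f(2N)-f(N)\big)\le h+k+5+o(1).
\end{equation}

\emph{3. A random walk exceeds this bound.} Let $B=A^{-\cdots-}$, with $k$ minus signs. Let $Z_1,\dots,Z_k$ be independent copies of $B$, independent of the $X_x$. Then
$$H(U_i+Z_i)\le f(2N)=h+k+1+o(1).$$
Apply the polar matrix of size $k=2^\ell$ to $(U_i)$ and to $(Z_i)$, obtaining $(U'_s)$ and $(Z'_s)$ for $s\in\{-,+\}^\ell$. Put
$$\alpha_s=H(U'_s|U'_{<s},S),\qquad\beta_s=H(Z'_s|Z'_{<s})=H(B^s).$$
By \eqref{walk}, $\beta_s=h+k+w(s)+o(1)$. By \eqref{cap}, $\alpha_s\le h+k+5+o(1)$. Also, $\sum_s\alpha_s$ is the left side of \eqref{joint}.

The entropy of $U'_s+Z'_s$ given the earlier such sums is at least $\alpha_s$, as is seen by conditioning further on $S$ and all the $Z_i$. It is at least $\beta_s$, by conditioning instead on all the $U_i$. Therefore
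\begin{align*}
k(h+k+1)+o(1)&\ge H((U_i+Z_i)_i)\ge\sum_s\alpha_s+\sum_s(\beta_s-\alpha_s)_+\\
&\ge k(h+k-2)+k\,\E(w-5)_+-o(1),
\end{align*}
where $w$ is a sum of $\ell$ fair signs. Thus $\E(w-5)_+\le3+o(1)$.

On the other hand, $\E w^2=\ell$ and $\E w^4\le3\ell^2$, so H\"older's inequality gives $\E|w|\ge\sqrt{\ell/3}=20$. Hence $\E(w-5)_+\ge5$. This is a contradiction once $\e$ is below an absolute constant.
\end{proof}

\begin{proof}[Proof of \eqref{mult}]
Let $A$ be an invariant channel. Iterating Lemma \ref{key} gives
\begin{equation}\label{decay}
\E\sqrt{d(A_t)}\le(1-\e_0)^{\lfloor t/T_0\rfloor}\sqrt{d(A)}.
\end{equation}
By Lemma \ref{basic}(d), on every path we have
$$\sqrt{\Delta(A)}\le\sum_{j<t}\sqrt{d(A_j)}+\sqrt{\Delta(A_t)}.$$
Take expectations and let $t\to\infty$. Theorem \ref{qual} and \eqref{decay} give
\begin{equation}\label{inv}
\Delta(A)\le(T_0/\e_0)^2\,d(A).
\end{equation}
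Now apply \eqref{inv} to $\widetilde W_t$, apply \eqref{decay} to $\widetilde W$, and use $d(\widetilde W)\le\Delta(\widetilde W)=\Delta(W)$.
\end{proof}

\subsection{Removing the multipliers}

The quantity $d(\widetilde W)$ is the average of $H(X_1-\lambda X_2)-H(W)$ over the units $\lambda\in\{1,\dots,q-1\}$. By Lemma \ref{basic}(e), it is at most $6L\,d(W)$. Hence \eqref{inv} gives an absolute constant $C_1$ such that every channel satisfies
\begin{equation}\label{pfr}
\Delta(W)\le C_1L\,d(W).
\end{equation}
The martingale $H(W_t)$ thus moves in a window of width about $\Delta$, with steps of size at least about $\Delta/L$. It can do so for only about $L^2$ steps.

\begin{proof}[Proof of \eqref{plain}]
Choose $K$ with $\Delta_0:=\Delta(W)=\Delta(W;K)$. By Lemma \ref{basic}(b) we may assume $\Delta_0>0$. Let $T$ be an integer, fixed below. Let $\nu$ be the first time $t$ at which
$$\Delta(W_t;K)>100\Delta_0,\quad\text{or}\quad\Delta(W_t)<\Delta_0/100,\quad\text{or}\quad t=T.$$
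For $t<\nu$, Lemma \ref{basic}(c) and \eqref{pfr} give
$$\frac{\Delta_0}{100C_1L}\le d(W_t)\le100\Delta_0,\qquad\big|H(W_t)-\log|K|\big|\le100\Delta_0.$$
In particular $|H(W_\nu)-H(W)|\le201\Delta_0$. By orthogonality of martingale increments,
$$\Big(\frac{\Delta_0}{100C_1L}\Big)^2\E\nu\le\E\sum_{t<\nu}d(W_t)^2=\E\big(H(W_\nu)-H(W)\big)^2\le(201\Delta_0)^2.$$
So $\E\nu\le C_2L^2$, with $C_2$ absolute. Take $T=\lceil100C_2L^2\rceil$. Then $\pp\{\nu=T\}\le1/100$. By optional stopping, also $\pp\{\Delta(W_\nu;K)>100\Delta_0\}\le1/100$.

Outside these two events, $\Delta(W_\nu)<\Delta_0/100$. Since $\E\Delta(W_\nu)\le\Delta_0$, the Cauchy--Schwarz inequality yields
$$\E\sqrt{\Delta(W_T)}\le\E\sqrt{\Delta(W_\nu)}\le\big(0.1+\sqrt{0.02}\big)\sqrt{\Delta_0}\le\tfrac12\sqrt{\Delta_0}.$$
This holds for every channel on $G$. Iterating gives $\E\sqrt{\Delta(W_t)}\le2^{-\lfloor t/T\rfloor}\sqrt{\Delta(W)}$.
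\end{proof}

\subsection{A channel that polarizes slowly}

We now prove Theorem \ref{lower}. For Gaussian noise, the two transforms double and halve the variance, so the logarithm of the variance performs a simple random walk. On $\Z_q$ this walk has a window of length about $L$ in which to survive. Since the theorem concerns all $t$ for a fixed $q$, the difficulty is to keep the departures from Gaussian behaviour from accumulating.

In this section $G=\Z_q$, and $|x|$ is the cyclic distance from $x$ to 0. All sources are classical, have everywhere positive posteriors $p_y=\pp\{X=\cdot\,|Y=y\}$, and are symmetric, meaning that $(-X|Y)$ is a relabelling of $(X|Y)$. These properties pass to $A^\pm$. By symmetry, $A^-$ may be identified with the sum of two copies.

\begin{definition}
For a positive function $p$ on $\Z_q$, let $\nabla p(x)=p(x-1)-p(x)$ and $\J(p)=\sum_x(\nabla p(x))^2/p(x)$. For $\xi\in\Z_q$, let $\chi_\xi(x)=e^{2\pi i\xi x/q}$ and $\theta=|\xi|/q$. For a source, let
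$$J=\E\,\J(p_Y),\qquad\tau(\xi)=\E\big|\E[\chi_\xi(X)|Y]\big|^2,\qquad V=1/\tau(1)-1.$$
\end{definition}

Here $J$ is a Fisher information and $q^2V$ plays the role of a variance. Let $D=X-X'$, where $X'$ is a conditionally independent copy of $X$ given $Y$. Then $\tau(\xi)=\E\cos(2\pi\theta|D|)$, and consequently
\begin{equation}\label{var}
\frac{q^2V}{2\pi^2(1+V)}\le\E|D|^2\le\frac{q^2V}8.
\end{equation}
Choosing the best value of $X'$ for each $y$ gives an estimate $\hat X(Y)$ with $\E|X-\hat X|^2\le q^2V$. The first inequality of the next lemma is a discrete form of Stam's inequality, as in \cite{kagan}.

\begin{lemma}\label{jv}
If $V<\infty$, then
$$J(A^-)\le J/2,\qquad 1+J(A^+)\le(1+J)^2,$$
$$1+V(A^-)=(1+V)^2,\qquad V(A^+)\le V/2.$$
Moreover $\tau(\xi)\le(1+16\theta^2/J)^{-1}$ for all $\xi$. In particular $JV\ge16/q^2$.
\end{lemma}
\begin{proof}
The variable $r=p_Y(X-1)/p_Y(X)$ has mean 1 and variance $J$, and satisfies $\E[r\,g(X,Y)]=\E\,g(X+1,Y)$ for all $g$. Any other variable with this last property has conditional expectation $r$ given $(X,Y)$, and hence variance at least $J$. The variable $(r_1+r_2)/2$ has the property for the sum of two copies, and $r_1r_2$ has it for $A^+$. This proves the bounds on $J$.

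The minus transform squares $\tau$, which gives $V(A^-)$. If $\tau(\xi)>0$, the Cauchy--Schwarz inequality shows that $1/\tau(\xi)-1$ is the least variance of a variable $\omega=g(Y)\chi_\xi(X)$ of mean 1. The average $(\omega_1+\omega_2)/2$ has this form for $A^+$, which gives the bound on $V(A^+)$.

Finally, $\E[(r-1)(\omega-1)]=\chi_\xi(1)-1$ has modulus at least $4\theta$. Hence $16\theta^2\le J\,(1/\tau(\xi)-1)$.
\end{proof}

While $J$ and $V$ are small, the product $JV$ can therefore grow only slowly. The next lemma provides a fixed word that undoes this growth.

\begin{lemma}\label{renew}
For every sufficiently large constant $\kappa$ there is a word $s_0$ such that the following holds for all sufficiently large $q$. If $A$ has $JV\le4\kappa/q^2$ and $q^{-5/4}\le V\le q^{-3/4}$, then $A^{s_0}$ has $JV\le\kappa/q^2$.
\end{lemma}
\begin{proof}
The constants $c,C$ do not depend on $\kappa$. The word depends only on $\kappa$, and $q$ is large in terms of $\kappa$. By Lemma \ref{jv}, along such a word we have $16/q^2\le JV\le8\kappa/q^2$, and each of $J,V$ changes by a factor bounded above and below in terms of $\kappa$.

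\emph{1. Three plus steps control the tails.} Let $B=A^{+++}$ and $\sigma_0^2=q^2V(A)$. The side information of $B$ contains all differences of eight copies of $X$. It therefore gives eight estimates of the input of $B$, whose errors are independent and have second moment at most $\sigma_0^2$.

Choose a centre of a smallest ball containing five of the estimates. Its error is at most twice the fifth smallest of the eight errors, because two sets of five estimates intersect. That fifth smallest error exceeds $x$ with probability at most $\binom84(\sigma_0/x)^8$. By the triangle inequality, the variable $D$ of $B$ satisfies $\E|D|^4\le C\sigma_0^4$.

Let $v=\E|D|^2$. We have $J(B)\le9J(A)\le36\kappa/\sigma_0^2$. By \eqref{var} and Lemma \ref{jv}, $v\ge c/J(B)\ge c\sigma_0^2/\kappa$. Using also $J(B)V(B)\le8\kappa/q^2$, we obtain
$$\E|D|^4\le C\kappa^2v^2,\qquad J(B)\le\kappa/v,\qquad V(B)\le Cv/q^2.$$

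\emph{2. A run of minus steps gives a local lower bound.} Put $z=\theta^2v$. The inequality $\cos u\le1-u^2/2+u^4/24$ shows that, for the source $B$, $\tau(\xi)\le e^{-z}$ when $z\le c/\kappa^2$. Lemma \ref{jv} gives $\tau(\xi)\le(1+z/\kappa)^{-1}$ for all $z$.

Let $M\ge C\kappa^5$ be a power of 2. For $z>c/\kappa^2$ we have
$$(1+z/\kappa)^M\ge1+\tbinom M3(z/\kappa)^3\ge1+(Mz)^2.$$
So $\tau(\xi)^M\le C(1+Mz)^{-2}$ in both ranges.

Let $B'$ be obtained from $B$ by $\log M$ minus steps, and put $\sigma^2=Mv$. Then $\sigma\le q$, $\sigma\to\infty$ with $q$, and
$$J(B')\le\kappa/\sigma^2,\qquad V(B')\le C\sigma^2/q^2.$$
From now on $p_y$ denotes a posterior of $B'$. Parseval's identity gives
$$\E\sum_x(\nabla p_Y(x))^2\le\frac Cq\sum_\xi\frac{\theta^2}{(1+\sigma^2\theta^2)^2}\le C\sigma^{-3}.$$
By Markov's inequality, there is a set of good $y$, of probability at least $1/2$, on which
$$\sum_x(\nabla p_y(x))^2\le C\sigma^{-3}\quad\text{and}\quad\E\big[|X-\hat X|^2\,\big|\,Y=y\big]\le C\sigma^2.$$
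The second bound gives a point $x_y$ with $p_y(x_y)\ge c/\sigma$. The first bound and the Cauchy--Schwarz inequality then give an absolute constant $a>0$ such that
$$p_y(x)\ge4a/\sigma\quad\text{whenever }|x-x_y|\le2a\sigma.$$

\emph{3. A few more minus steps reduce $J$.} For good $y$, put $u(x)=(1-|x-x_y|/(a\sigma))_+$ and $\phi_y=(a/\sigma)u^2$. For other $y$, put $\phi_y=0$. Write
$$p_y=g_y+b_y,\qquad g_y=\phi_y+p_y/\kappa.$$
For $\kappa\ge4$ we have $0<g_y\le p_y/2\le b_y$. The expected total mass of $b_Y$ is at most $1-\alpha$, for an absolute constant $\alpha>0$.

On the $O(\sigma)$ points where $\nabla\phi_y\ne0$, we have
$$(\nabla\phi_y)^2\le C\sigma^{-4}(u^2+\sigma^{-2}),\qquad g_y\ge(a/\sigma)(u^2+4/\kappa).$$
Since $\sigma^2\ge\kappa$, it follows that $\sum_x(\nabla\phi_y)^2/g_y\le C\sigma^{-2}$. Therefore
\begin{align*}
\E\,\J(g_Y)&\le C\sigma^{-2}+2J(B')/\kappa\le C\sigma^{-2},\\
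\E\,\J(b_Y)&\le4J(B')+2\,\E\,\J(g_Y)\le C\kappa\sigma^{-2}.
\end{align*}

The functional $\J$ is convex, homogeneous of degree one and translation invariant. So it is subadditive, and convolution with a nonnegative function multiplies it by at most the mass of that function. The posterior of a sum of $N$ copies of $B'$ is
$$p_1*\dots*p_N=\sum_{i=1}^Nb_1*\dots*b_{i-1}*g_i*p_{i+1}*\dots*p_N+b_1*\dots*b_N.$$
By independence of the copies, this sum has
$$J\le C\alpha^{-1}\sigma^{-2}+C(1-\alpha)^{N-1}\kappa\sigma^{-2}.$$
Take for $N$ a power of 2 of order $\log\kappa$ with $(1-\alpha)^{N-1}\kappa\le1$. Then $J\le C\sigma^{-2}$ and $V\le2NV(B')$, so $JV\le C\log\kappa/q^2$. This is at most $\kappa/q^2$ for large $\kappa$. The word $s_0$ consists of three plus signs followed by $\log(MN)$ minus signs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $W$ add a noise whose law is proportional to $e^{-|x|/\sqrt q}$. It has $J\le2/q$ and $V\le C/q$, and hence also $V\ge8/q$. Fix a large $\kappa$ and the word $s_0$ of Lemma \ref{renew}. Call a source centred if
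$$JV\le\kappa/q^2\quad\text{and}\quad|\log V+L|\le L/10.$$
Then $W$ is centred.

Start from a centred source with parameters $J_0,V_0$, and take $T=\lceil L^2\rceil$ random steps. Let $w_j$ be the value of $w$ on the first $j$ signs, and put $x_j=\log V_0+L+w_j$. By Donsker's theorem, the event
$$|x_j|\le L/5\ \text{ for all }j\le T,\qquad|x_T|\le L/20$$
has probability at least $c$, uniformly in $|x_0|\le L/10$ and in large $q$. On this event, induction with Lemma \ref{jv} gives
$$V_j\le V_02^{w_j}(1+q^{-1/2})^j\le q^{-3/4},\qquad J_j\le J_02^{-w_j}(1+q^{-1/2})^j\le q^{-3/4}.$$
Here $(1+q^{-1/2})^T\le2$, so $J_jV_j\le4\kappa/q^2$. Since also $J_jV_j\ge16/q^2$, we get $\log V_j+L=x_j+O(1)$.

If the next signs spell $s_0$, then $\log J$ and $\log V$ move by $O(1)$, and the resulting source is centred by Lemma \ref{renew}. Each block of $T+|s_0|$ steps thus succeeds with conditional probability at least an absolute constant. It follows that, for every $t$,
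$$\pp\{J(W_t)\le q^{-3/4}\text{ and }V(W_t)\le q^{-3/4}\}\ge c\,2^{-Ct/L^2}.$$

It remains to show that $J,V\le q^{-3/4}$ implies $\Delta(A)\ge L/10$. The error $X-\hat X$ has second moment at most $q^{5/4}$, so $H(A)\le5L/8+O(1)$. Let $K$ be a subgroup of index $r$. If $r\le q^{1/4}$, Lemma \ref{basic}(c) gives $\Delta(A;K)\ge L/8-O(1)$. If $r>q^{1/4}$, Lemma \ref{jv} bounds the collision probability of the coset of $X$ given $Y$:
$$\pp\{D\in K\}=\frac1r\sum_{\xi\in(q/r)\Z_q}\tau(\xi)\le\frac1r+C\sqrt J\le Cq^{-1/4}.$$
By Jensen's inequality, the coset has conditional entropy at least $L/4-O(1)$, and this is a lower bound for $\Delta(A;K)$.
\end{proof}

\section{Extensions}

\subsection{The scaling exponent of polar codes}

\begin{definition}
A polar code of length $n=2^t$ for $W$ is a choice of subgroups $K_s\le G$, $s\in\{-,+\}^t$. Its rate is $R=n^{-1}\sum_s\log|G/K_s|$. Its error sum is $\mathcal E=\sum_se_s$, where $e_s$ is the least probability of error in guessing the input of $W^s$ modulo $K_s$ from the output.
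\end{definition}

The operational meaning is the usual one \cite{at,nr}. The variable $U_s$ is restricted to a random translate, known to the receiver, of a transversal of $K_s$. For $G=\F_q^m$ with $q$ prime, the transversal can be the coordinate subspace of a basis of the matroid, so that the users encode separately and $R$ is their sum rate. Successive cancellation has average block error probability at most $\mathcal E$ for classical outputs, and at most $2\sqrt{n\mathcal E}$ for quantum outputs \cite[Lemma 1 and Section VII]{nr}.

\begin{thm}\label{codes}
(a) Let $W$ be a channel on $G$, let $0<\e\le1$, and put $\Lambda=2\log|G|/\e$. For every $n=2^t\ge\Lambda^{C\log^2q}$, there is a polar code for $W$ with $R\ge I(W)-\e$ and $\mathcal E\le2^{-n^{1/40}}$. For $\widetilde W$, it suffices that $n\ge\Lambda^C$.

(b) For $q$ sufficiently large and $W$ as in Theorem \ref{lower}, every polar code with $n\ge C$ and $\mathcal E\le1$ has $I(W)-R\ge c\,n^{-C/\log^2q}$.
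\end{thm}
\begin{proof}
(a) Let $\gamma$ be $c/L^2$ or $c$, according to the case of Theorem \ref{upper}. Put $j=\lfloor t/4\rfloor$, $t_1=t-2j$ and $\delta=\Lambda^{-C_3}$, with $C_3$ a large constant. Except with probability $C2^{-\gamma t/2}\sqrt{\Lambda/\delta}$, there is a subgroup $K$ with $\Delta(W_{t_1};K)\le\delta$. Keep this $K$ for the remaining steps, and let $e$ denote the probability of error modulo $K$. Initially $e\le\delta$, because the optimal guessing probability is at least $2^{-H(\pi X|Y)}$ (for quantum outputs, see \cite{tom}).

Group the remaining steps in $j$ pairs. Guessing separately from each copy shows that any pair multiplies $e$ by at most 4. The pair $++$ replaces $e$ by at most $3e^2$, by a majority vote among three independent guesses. Hence $3e\le2^{-M_i}$ after $i$ pairs, where $M_0=\log(1/(3\delta))$, and $M_{i+1}$ equals $2M_i$ with probability $1/4$ and $M_i-2$ otherwise.

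Let $g_r$ count the subtractions made after exactly $r$ doublings. These variables have geometric tails. So, except with probability $C\delta^c$, we have $g_r\le(r+1)M_0/16$ for all $r\ge0$. Except with probability $2^{-cj}$, the number $N$ of doublings is at least $j/8$. In that case
$$M_j=2^N\Big(M_0-2\sum_r2^{-r}g_r\Big)\ge2^NM_0/2\ge2^{j/8}.$$
Set $K_s=K$ for such words $s$, and $K_s=G$ for all exceptional words. Then $\mathcal E\le n2^{-2^{j/8}}\le2^{-n^{1/40}}$ for $n\ge C$.

If $C_3$ is large and $t\ge(C/\gamma)\log\Lambda$, the exceptional words have total probability at most $1/\Lambda$. By Lemma \ref{basic}(c), $\log|G/K|\ge I(W_{t_1})-\delta$. Hence
$$R\ge I(W)-\delta-\log|G|/\Lambda\ge I(W)-\e.$$

(b) Let $h_s$ be the conditional entropy of the input of $W^s$ modulo $K_s$. Summing \eqref{forms} gives
$$n(I(W)-R)=\sum_s\Delta(W^s;K_s)-2\sum_sh_s.$$
The first sum is at least $cLn^{1-C/L^2}$ by Theorem \ref{lower}. By Fano's inequality and concavity, $\sum_sh_s\le\log n+2+L$. For large $q$ and $n\ge C$, the first term dominates.
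\end{proof}

\subsection{Matroids over a field}

Let $G=F^m$, where $F$ is a finite field of characteristic $p$. We may take $q=p$, so the exponent in \eqref{plain} depends only on the characteristic. The limiting subgroups are then only known to be $\F_p$-linear. Larger multipliers restore representability over $F$, the property considered in the last section of \cite{abbe}.

\begin{corol}
Let $W$ be a channel on $F^m$, and form $\widetilde W$ with a multiplier uniform on $F\setminus\{0\}$. Let $0<\delta<1/2$. Except with probability $C\sqrt{m\log|F|/\delta}\;n^{-c}$, the UMIF of $\widetilde W_t$ is within $\delta$, on every subset, of $\log|F|$ times the rank function of an $F$-representable matroid.
\end{corol}
\begin{proof}
This $\widetilde W$ is invariant, so \eqref{decay} and \eqref{inv} apply. Outside an event of the stated probability, $A=\widetilde W_t$ therefore has $\Delta(A;K)\le\delta$ for some subgroup $K$. The source $A$ is invariant under every nonzero $u\in F$, so $\Delta(A;uK)=\Delta(A;K)$. Apply Lemma \ref{sums}(c) with $Z=X$ and with $P_1,P_2$ independent and uniform on $K$ and $uK$. It gives
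$$2\log\big(|K+uK|/|K|\big)\le\Delta(A;K)+\Delta(A;uK)<1.$$
Hence $uK=K$. So $K$ is an $F$-subspace, and Lemma \ref{umif} applies.
\end{proof}

Finally, a polynomial dependence of the block length on $m$ cannot be avoided. Give user $i$ a separate binary erasure channel with erasure probability $i/m$. In $W^s$ that probability becomes $f_s(i/m)$, where $f_s$ is $n$-Lipschitz, $f_s(0)=0$ and $f_s(1)=1$. If $n\le m/2$, then for every $s$ some user has $f_s(i/m)\in[1/4,3/4]$. The UMIF of every synthesized MAC is then at distance at least $1/4$ from every matroid rank function.

\begin{thebibliography}{99}
\bibitem{abbe} E. Abbe, Mutual information, matroids and extremal dependencies, arXiv:1012.4755.
\bibitem{assv} E. Abbe, C. Sandon, V. Shashkov and M. Viazovska, Polynomial Freiman--Ruzsa, Reed--Muller codes and Shannon capacity, arXiv:2411.13493.
\bibitem{at} E. Abbe and E. Telatar, Polar codes for the $m$-user MAC, arXiv:1002.0777.
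\bibitem{arikan} E. Ar\i kan, Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels, IEEE Trans. Inform. Theory 55 (2009).
\bibitem{ggmt} W. T. Gowers, B. Green, F. Manners and T. Tao, On a conjecture of Marton, Ann. of Math. 201 (2025).
\bibitem{ggmt2} W. T. Gowers, B. Green, F. Manners and T. Tao, Marton's conjecture in abelian groups with bounded torsion, arXiv:2404.02244.
\bibitem{gv} V. Guruswami and A. Velingker, An entropy sumset inequality and polynomially fast convergence to Shannon capacity over all alphabets, arXiv:1411.6993.
\bibitem{gx} V. Guruswami and P. Xia, Polar codes: speed of polarization and polynomial gap to capacity, IEEE Trans. Inform. Theory 61 (2015).
\bibitem{hau} S. H. Hassani, K. Alishahi and R. Urbanke, Finite-length scaling for polar codes, IEEE Trans. Inform. Theory 60 (2014).
\bibitem{hr} C. Hirche and D. Reeb, Bounds on information combining with quantum side information, arXiv:1706.09752.
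\bibitem{kagan} A. Kagan, A discrete version of the Stam inequality and a characterization of the Poisson distribution, J. Statist. Plann. Inference 92 (2001).
\bibitem{nr} R. Nasser and J. M. Renes, Polar codes for arbitrary classical-quantum channels and arbitrary cq-MACs, arXiv:1701.03397.
\bibitem{sta} E. \c{S}a\c{s}o\u{g}lu, E. Telatar and E. Ar\i kan, Polarization for arbitrary discrete memoryless channels, Proc. IEEE Information Theory Workshop, 2009.
\bibitem{tom} M. Tomamichel, Quantum Information Processing with Finite Resources, Springer, 2016.
\bibitem{nil} Small doubling in nilpotent groups of bounded exponent, arXiv:2612.50746.
\end{thebibliography}

\end{document}
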